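# Entropy from Noise: Maximum Likelihood for the Fourier Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the high-resolution limit of the maximum likelihood estimator in the Gaussian model attached to the Fourier Discrepancy, when every probability measure on the grid is admissible. In dimension one, the limit solves the continuous version of the problem. In dimension three or more, it is the uniform measure. On $N\times N$ images, a Kullback-Leibler penalty appears in the limit although none is imposed, and its reference measure is the critical multiplicative chaos of the noise. We also determine the limiting loss, the number of atoms of the estimator, and the law of their masses.

## I. Introduction

Distances built on the Fourier Transform are used to compare probability measures in kinetic theory [2] and in imaging [3]. In [1], Auricchio, Codegoni, Gualandi, and Zambon defined one for measures on a grid, the Fourier Discrepancy. They showed that minimising it amounts to maximising the likelihood under a Gaussian noise whose variance at frequency $k$ is proportional to $\sigma^2|k|^2$. This noise is very rough, and the discrepancy between the data and the true measure $\nu$ diverges as the grid is refined. It is then natural to ask what becomes of the estimator if we only require it to be a probability measure.

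In this paper, we answer this question in every dimension, for any $\nu$ with a square integrable density. The main case is that of $N\times N$ images. There, the estimator converges to

$$\mu^\star=\operatorname*{argmin}_{\mu}\Big\{\mathbb F^2(\mu,\nu)+\sqrt\pi\,\sigma\,KL(\mu\|\mathcal M)\Big\},$$

where $\mathbb F$ is the Fourier Discrepancy and $\mathcal M$ is the critical Gaussian multiplicative chaos generated by the noise. The estimator has about $(2\sqrt\pi/\sigma)\log N$ atoms, and their masses are exponentially distributed. To our knowledge, this limit has not been considered before.

The one-dimensional problem is a relative of the concave majorant of Brownian motion [4], and unpenalised estimators are known to be sparse in other models [5], [6]. In dimension two, our estimator lives on the high peaks of a Gaussian free field. The closest earlier results concern these peaks. Biskup and Louidor [10] proved that the local maxima of the discrete free field, at bounded depth below the maximum, converge to a Poisson process directed by the critical chaos. The points at depth of order $\sqrt{\log N}$ are counted in [11]. We need the local maxima at depth of order $\log\log N$, for a field with no Markov property, together with a bound on their mutual energy.

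We obtain these by decomposing the field in the spirit of [12] and using truncated moments as in [7], [8]. Entropy is known to arise from maximisation under independent Gumbel perturbations [14], and the passage from small atoms to a bulk term resembles [13]. Our proofs use neither of these two results.

In Section II, we recall the Fourier Discrepancy and the critical chaos. In Section III, we define the estimator and treat the dimensions other than two. Section IV contains the main theorem and ends with a conjecture. Two technical proofs are given in the appendices.

## II. Preliminaries

### A. The Fourier Discrepancy

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and let $|x|$ be the distance from $x$ to $0$. For even $N$, let $I_N^d\subset\mathbb T^d$ be the grid of step $1/N$, and let $\Lambda_N=\{-\frac N2+1,\dots,\frac N2\}^d$. We write

$$\hat\mu_k=\int e^{-2\pi ik\cdot x}d\mu,\qquad \langle f,\mu\rangle=\int f\,d\mu,\qquad K[\mu]=\iint K(x-x')\,d\mu\,d\mu .$$

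**Definition 1.** Set $b_0=0$. For $k\in\Lambda_N\setminus\{0\}$, set $b_k=\frac1{4|k|^2}$ if $2k\in N\mathbb Z^d$, and $b_k=\frac1{2|k|^2}$ otherwise. The Fourier Discrepancy on $I_N^d$ is given by

$$\mathbb F_N^2(\mu,\nu)=\sum_{k\in\Lambda_N}b_k|\hat\mu_k-\hat\nu_k|^2=G_N[\mu-\nu],\qquad G_N(x)=\sum_{k\in\Lambda_N}b_ke^{2\pi ik\cdot x}.$$

For $d=1$ this is exactly the definition in [1]. We denote by $\mathbb F$ and $G$ the analogous objects on $\mathbb T^d$, with weights $\frac1{2|k|^2}$ for all $k\in\mathbb Z^d\setminus\{0\}$.

### B. The critical chaos

Let $d=2$. Fix a smooth radial function $\kappa\ge0$ on $\mathbb R^2$, supported in $\{|x|<\frac12\}$, with $\kappa(0)=1$ and $\hat\kappa\ge0$. On $\mathbb T^2$, we set

$$K_t(x):=\int_0^t\kappa(e^sx)\,ds=\min\Big(t,\log\frac1{|x|}\Big)+O(1).\tag{1}$$

For $k\neq0$, we have $\int_{\mathbb R}e^{-2s}\hat\kappa(e^{-s}k)\,ds=\frac1{2\pi|k|^2}$. The part $s<0$ of this integral defines the Fourier coefficients of a smooth covariance $R$ with zero mean. Hence, with $c_0=\pi\int K_\infty$,

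$$G^{(r)}:=\pi(R+K_r)-c_0\ \uparrow\ G\qquad\text{as }r\to\infty.$$

The convergence is monotone both pointwise and for each Fourier coefficient. The kernels $G^{(r)}$ are continuous and uniformly bounded below.

Let $X_t(x)$ be the continuous centred Gaussian field with covariance $K_{\min(t,t')}(x-x')$, and let $(\mathcal F_t)$ be its filtration. Let $S$ be an independent smooth centred Gaussian field with covariance $R$. We set

$$B_t(x)=2t-X_t(x),\qquad D_t(dx)=B_t(x)\,e^{2t-2B_t(x)}dx.$$

We use the following two known results.

**Theorem A** ([7, Theorem 4], [8, Theorem 1.7 and Proposition 2.4]). *Almost surely, $\min_xB_t(x)\to+\infty$, and $D_t$ converges weakly to a finite positive measure $D$ with full support and no atoms.*

**Theorem B** (a special case of [9, Theorem 1.2]). *Let $Z_N$ be centred stationary Gaussian fields on $I_N^2$ with covariance $\min(\log N,\log\frac1{|x-x'|})+O(1)$, uniformly. Then $\max Z_N-2\log N+\frac34\log\log N$ is tight.*

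Theorem A is stated in the plane. It is a local statement, and on small balls our field has the same law as the planar one.

**Definition 2.** The *critical chaos* $\mathcal M$ is the probability measure proportional to $e^{2S}D$.

This is the normalised critical chaos of the free field $\sqrt\pi(S+X_\infty)$, which has covariance $G$ modulo constants. For a review, see [16].

## III. The Maximum Likelihood Estimator

We fix $\sigma>0$ and a probability measure $\nu$ on $\mathbb T^d$ with density in $L^2$. Let $\nu_N$ give to each grid point the $\nu$-mass of its cell. By the Parseval identity and the Cauchy-Schwarz inequality,

$$\sum_{k\in\Lambda_N}|(\hat\nu_N)_k|^2\le\|\nu\|_{L^2}^2.\tag{2}$$

As in [1], we observe $y=\nu_N+\sigma\xi$, where $\xi$ is a standard Gaussian vector in the space of null sum measures with norm $\mathbb F_N$. The likelihood of $\mu$ is proportional to $\exp(-\mathbb F_N^2(\mu,y)/2\sigma^2)$.

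**Definition 3.** The estimator $\mu_N$ is the unique probability measure on $I_N^d$ minimising $\mathbb F_N(\cdot,y)$. We denote its support by $A_N$.

The field $h_N=G_N*\xi$ is centred Gaussian with covariance $G_N$. Expanding the square, we see that $\mu_N$ minimises

$$\mathbb F_N^2(\mu,\nu_N)-2\sigma\langle h_N,\mu\rangle.\tag{3}$$

### A. The number of atoms

The next bound follows from the degrees of freedom argument of [5].

**Lemma 1.** *We have $\mathbb E|A_N|\le1+\sigma^{-1}\sqrt{2d\,G_N(0)\log N}$.*

*Proof.* The map $y\mapsto\mu_N$ is the projection onto a polytope, so it is Lipschitz. Almost everywhere, its derivative is the orthogonal projection onto the null sum measures supported on $A_N$, which has trace $|A_N|-1$. Gaussian integration by parts gives

$$\sigma\,\mathbb E(|A_N|-1)=\mathbb E\langle h_N,\mu_N\rangle\le\mathbb E\max h_N\le\sqrt{2G_N(0)\log N^d}.\qquad\blacksquare$$

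### B. Dimensions other than two

**Proposition 1.** *If $d=1$, then $\mu_N$ converges in law to the probability measure minimising $\mathbb F^2(\mu,\nu)-2\sigma\langle h,\mu\rangle$, where $h$ is the continuous centred Gaussian process with covariance $G$. If $d\ge3$, then $\mu_N$ converges weakly, in probability, to the uniform measure.*

*Proof.* Let $d=1$, and write $h=\sum_{k\ge1}k^{-1}(\zeta_k\cos2\pi kx+\zeta_k'\sin2\pi kx)$ with independent standard normal coefficients. Almost surely, this series converges uniformly. We realise $h_N$ as its partial sum up to $k=N/2$, with the last term halved. Since also $G_N\to G$ uniformly, (3) converges to the stated functional along every weakly convergent sequence of measures. That functional is strictly convex, and the claim follows by compactness.

Let $d\ge3$, and suppose first that $\nu$ is uniform. By translation invariance, $\mathbb E\mu_N$ is uniform on the grid. Since $b_k\ge1/(dN^2)$ for $k\neq0$, every null sum measure $\Delta$ satisfies $\sum_x\Delta_x^2\le dN^{2-d}G_N[\Delta]$. The derivative found in Lemma 1 and the Gaussian Poincaré inequality then give

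$$\operatorname{Var}\langle f,\mu_N\rangle\le\sigma^2d\,\|f\|_\infty^2\,N^{2-d}\,\mathbb E|A_N|.$$

This tends to zero by Lemma 1, because $G_N(0)\le CN^{d-2}$.

For a general $\nu$, the law of $y$ has a density with respect to the law just considered. Its second moment is $\exp(G_N[\nu_N]/\sigma^2)$, which is bounded by (2). Hence convergence in probability is preserved. $\blacksquare$

## IV. The Limit in Dimension Two

From now on, $d=2$ and

$$n=\log N,\quad \tau=\sqrt\pi\,\sigma,\quad \varepsilon=\frac{\tau}{2\pi n},\qquad t_1=\frac n4,\quad t_2=n-\sqrt n,\quad t_3=n-\log n.$$

An event holds *with high probability* if its probability tends to one. We first put all the noises on the probability space of $\mathcal M$.

**Lemma 2.** *Uniformly on the grid, $G_N(x)=\pi\min(n,\log\frac1{|x|})+O(1)$. Moreover, there is a centred stationary Gaussian field $Y$ on $I_N^2$, independent of $(S,X)$, whose covariance $C_Y$ vanishes for $|x|>\frac12e^{-t_2}$ and satisfies, uniformly,*

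$$G_N=G^{(t_3)}+\pi C_Y+o(1).\tag{4}$$

*The noise can be realised so that, with high probability, $h_N-\sqrt\pi(S+X_{t_3}+Y)$ is within $n^{-2}$ of a constant.*

We prove this in Appendix A, and we use this realisation throughout. The next result, proved in Appendix B, describes the high peaks of $h_N$. A *test function* is a continuous $\varphi:\mathbb T^2\times\mathbb R\to\mathbb R$ such that $|\varphi(x,t)|\le C(t+C)_+^2$ for some $C$.

**Proposition 2.** *There exist a field $\eta$, equal to $2h_N/\sqrt\pi$ plus a random constant, random sets $P,H\subset I_N^2$, and a map $p:H\to P$, such that the points of $P$ are more than $e^{-t_2}$ apart and the following hold.*

*(a) For every test function, in probability,*

$$\varepsilon\sum_{x\in P}\varphi(x,\eta_x)\to\iint\varphi(x,t)\,e^{-t}\,dt\,\mathcal M(dx).$$

*(b) With high probability, $\eta\le-\log n$ outside $H$, and every $x\in H$ satisfies $|p(x)-x|\le n^3e^{-t_2}$ and $\eta_{p(x)}\ge\eta_x-1/n$.*

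*(c) Let $L,\delta>0$ and $w_x=\varepsilon(\eta_x+L)_+^2$. There exist a number $r$, independent of $N$, and random sets $P'\subset P$ such that, for large $N$, with probability at least $1-\delta$,*

$$\sum_{x\in P\setminus P'}w_x\le\delta,\qquad\sum_{x\ne x'\in P'}(G-G^{(r)})(x-x')\,w_xw_{x'}\le\delta.\tag{5}$$

**Remark 1.** To prove convergence in probability, we may pass to subsequences. We therefore assume that, almost surely, (b) holds for large $N$ and (a) holds for all test functions at once. For the latter, it suffices to consider a countable dense family of compactly supported functions and the functions $(t+L)_+^2$ with $L\in\mathbb N$.

For a continuous $f$, put $\alpha_x=(\eta_x+f(x))_+$. Then (a) gives

$$\varepsilon\sum_P\alpha_x\delta_x\to e^f\mathcal M,\qquad\varepsilon\sum_P\alpha_x^2\to2\langle e^f,\mathcal M\rangle,\qquad\varepsilon\sum_P\eta_x\alpha_x\to\langle(2-f)e^f,\mathcal M\rangle.\tag{6}$$

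### A. The limit functional

For $a>0$, we define

$$J_{N,a}(\lambda)=a\,\mathbb F_N^2(\lambda,\nu_N)-\tau\langle\eta,\lambda\rangle+\tau,\qquad J(\lambda)=\mathbb F^2(\lambda,\nu)+\tau KL(\lambda\|\mathcal M).$$

By (3), $\mu_N$ minimises $J_N:=J_{N,1}$. From (2) and $\sum_{k\ne0}|k|^{-4}<\infty$, we obtain that $G_N*\nu_N$ converges uniformly to the continuous function $G*\nu$. By monotone convergence,

$$E_r(\lambda):=G^{(r)}[\lambda]-2\langle G*\nu,\lambda\rangle+G[\nu]\ \uparrow\ \mathbb F^2(\lambda,\nu).$$

We also recall the variational formula

$$KL(\lambda\|\mathcal M)=\sup_{f\in C(\mathbb T^2)}\big\{1+\langle f,\lambda\rangle-\langle e^f,\mathcal M\rangle\big\}.\tag{7}$$

**Proposition 3.** *Almost surely, $J$ has a finite minimum over probability measures, attained at a unique $\mu^\star$. Moreover, $\mu^\star=e^v\mathcal M$, where $v=-\frac2\tau G*(\mu^\star-\nu)+\mathrm{const}$ is finite $\mathcal M$-almost everywhere. In particular, $\mu^\star$ has full support and no atoms, and $v$ solves the Liouville equation*

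$$\nabla^2v=\frac{4\pi^2}{\tau}\,(e^v\mathcal M-\nu).$$

*Proof.* We first show that most of $\mathcal M$ has finite energy. Apply (c) with $L=1$. With probability at least $1-\delta$, (5) holds for infinitely many $N$. Along these $N$, the measures $\varepsilon\sum_{P'}(\eta_x)_+\delta_x$ have a limit point $\mathcal M'\le\mathcal M$ of mass at least $1-\delta$, by (6).

For every $r'>r$ we have $(G^{(r')}-G^{(r)})[\mathcal M']\le\delta$, because this kernel is continuous and the diagonal terms are $O(\varepsilon)$. Hence $G[\mathcal M']<\infty$. By the Borel-Cantelli lemma, such measures $\mathcal M'$ exist almost surely with mass arbitrarily close to one.

Thus $J$ is not identically infinite. It is lower semicontinuous and strictly convex, so it has a unique minimiser $\mu^\star=\rho\mathcal M$.

Suppose that $\mathcal M(\rho=0)>0$, and let $\lambda$ be the normalised restriction to $\{\rho=0\}$ of some $\mathcal M'$ charging this set. Then $J((1-t)\mu^\star+t\lambda)=J(\mu^\star)+\tau t\log t+O(t)$, which contradicts minimality. So $\rho>0$ almost everywhere.

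Finally, we differentiate $J$ along $(1+t\phi)\mu^\star$, with $\phi$ bounded and $\langle\phi,\mu^\star\rangle=0$. This shows that $2G*(\mu^\star-\nu)+\tau\log\rho$ is constant almost everywhere. The equation follows from $-\nabla^2G=2\pi^2(\delta_0-1)$. $\blacksquare$

With the Lebesgue measure in place of $\mathcal M$, this is the classical mean field equation of point vortices [15].

### B. Lower bound

**Lemma 3.** *Almost surely, for every $a>0$ and all probability measures $\lambda_N$ on $I_N^2$ converging weakly to some $\lambda$ (possibly along a subsequence),*

$$\liminf J_{N,a}(\lambda_N)\ge a\,\mathbb F^2(\lambda,\nu)+\tau KL(\lambda\|\mathcal M)+\tau\log a.$$

*Proof.* Fix $r$ and a continuous $f$. For $x\in P$, we call $p^{-1}(x)$ a *cluster* and set $m_x=\lambda_N(p^{-1}(x))$.

The kernel $G^{(t_3)}-G^{(r)}$ is non-negative. By (1) and (b), on pairs of points in the same cluster it is at least some $g=(1-o(1))\pi n$. Since $C_Y$ is positive semidefinite, (4) gives

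$$G_N[\lambda_N]\ge G^{(r)}[\lambda_N]+g\sum_Pm_x^2-o(1).$$

Again by (b), we have $\langle\eta+f,\lambda_N\rangle\le\sum_P\alpha_xm_x+o(1)$. We complete the square in each $m_x$, and note that $\frac{\tau^2}{4g}\sum_P\alpha_x^2\to\tau\langle e^f,\mathcal M\rangle$ by (6). We obtain

$$\begin{aligned}J_{N,a}(\lambda_N)\ge{}&aE_r(\lambda)+\tau\Big(1+\langle f,\lambda\rangle-\frac1a\langle e^f,\mathcal M\rangle\Big)\\&+ag\sum_P\Big(m_x-\frac{\tau\alpha_x}{2ag}\Big)^2-o(1).\end{aligned}\tag{8}$$

To conclude, we drop the last sum and take the supremum over $r$ and $f$, using (7). $\blacksquare$

### C. Upper bound

**Lemma 4.** *We have $\big(J_N(\mu_N)-J(\mu^\star)\big)_+\to0$ in probability.*

*Proof.* Let $V_L$ be the minimum of $J$ over the probability measures $\lambda\le e^L\mathcal M$. Truncating $\rho$ and normalising shows that $V_L\downarrow J(\mu^\star)$.

Fix $L>0$ and a small $\delta>0$. Take $r$, $P'$, and $w$ from (c), applied with $L+1$. The constants $C$ below may depend on $L$, but not on $\delta$ or $r$.

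Suppose that $V_L<\infty$. By approximating the optimal density in $L^1(\mathcal M)$, we find a continuous $f\le L$ such that

$$|\langle e^f,\mathcal M\rangle-1|\le\delta,\qquad E_r(e^f\mathcal M)+\tau\langle fe^f,\mathcal M\rangle\le V_L+\delta.$$

Let $\lambda=\varepsilon\sum_P\alpha_x\delta_x$, and let $\lambda'$ be its restriction to $P'$. We work on the event (5). Since $\varepsilon\alpha_x\le w_x$ and $\varepsilon\alpha_x|\eta_x|\le Cw_x$, passing from $\lambda$ to $\lambda'$ changes the mass and the integral of $\eta$ by at most $C\delta$.

The covariance $C_Y$ vanishes between distinct points of $P$. Hence (4), (5), and $G^{(r)}\ge-C$ give

$$G_N[\lambda']\le G^{(r)}[\lambda]+C\delta+G_N(0)\,\varepsilon^2\sum_P\alpha_x^2+o(1).$$

By (6), the third term on the right tends to $\tau\langle e^f,\mathcal M\rangle$. The other two limits in (6) then yield

$$J_N(\lambda')\le E_r(e^f\mathcal M)+\tau\langle fe^f,\mathcal M\rangle+\tau\big(1-\langle e^f,\mathcal M\rangle\big)+C\delta+o(1)\le V_L+C\delta+o(1).$$

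The mass of $\lambda'$ is $1+O(\delta)$, and the linear and quadratic terms of $J_N(\lambda')$ are bounded by $C(1+V_L)$. Normalising $\lambda'$, we get

$$\mathbb P\big(J_N(\mu_N)>V_L+C(1+V_L)\delta\big)\le\delta+o(1).$$

We let $\delta\to0$ and then $L\to\infty$. $\blacksquare$

### D. Convergence of the estimator

The two bounds lead to our main result.

**Theorem 1.** *Let $d=2$, let $\sigma>0$, and let $\nu$ have a density in $L^2$. Let $\mu^\star$ be the minimiser of $\mathbb F^2(\cdot,\nu)+\sqrt\pi\sigma\,KL(\cdot\|\mathcal M)$. With the noises realised as in Lemma 2, the following limits hold in probability.*

1. *The estimator $\mu_N$ converges weakly to $\mu^\star$.*
2. *Its loss satisfies $\mathbb F_N^2(\mu_N,\nu_N)\to\mathbb F^2(\mu^\star,\nu)+\sqrt\pi\,\sigma$.*
3. *Its support satisfies $|A_N|/\log N\to2\sqrt\pi/\sigma$.*
4. *The empirical law of the pairs $\big(x,\ \mu_N(x)\cdot2\sqrt\pi\log N/\sigma\big)$, $x\in A_N$, converges weakly to $\mu^\star\otimes\mathrm{Exp}(1)$.*

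*Proof.* By compactness and Lemmas 3 and 4, $J_N(\mu_N)\to J(\mu^\star)$ in probability. We may assume that this holds almost surely. By Lemma 3, every limit point of $\mu_N$ minimises $J$, which proves the first claim.

Subtracting $J_N(\mu_N)$ from $J_{N,a}(\mu_N)$, we obtain from Lemma 3 that

$$\liminf\,(a-1)\,\mathbb F_N^2(\mu_N,\nu_N)\ge(a-1)\,\mathbb F^2(\mu^\star,\nu)+\tau\log a.$$

We divide by $a-1$ and let $a\to1$ from each side. This proves the second claim.

Now let $\delta\in(0,1)$, and choose $r$ and $f$ such that

$$E_r(\mu^\star)+\tau\big(1+\langle f,\mu^\star\rangle-\langle e^f,\mathcal M\rangle\big)\ge J(\mu^\star)-\tau\delta.$$

This has two consequences. First, $e^f\mathcal M$ is within $O(\sqrt\delta)$ of $\mu^\star$ in Total Variation, since

$$\int(\sqrt\rho-e^{f/2})^2d\mathcal M\le\int\big(\rho\log(\rho e^{-f})-\rho+e^f\big)\,d\mathcal M\le\delta.$$

Second, (8) with $a=1$ and $\lambda_N=\mu_N$ gives $\limsup\varepsilon\sum_P(m_x/\varepsilon-\alpha_x)^2\le2\delta$.

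Let $\chi$ be Lipschitz with compact support in $\mathbb T^2\times(0,\infty)$. Since $\sum m_x$ and $\varepsilon\sum\alpha_x$ are bounded, only $O(1/\varepsilon)$ of the values $\chi(x,m_x/\varepsilon)$ and $\chi(x,\alpha_x)$ are non-zero. By the Cauchy-Schwarz inequality,

$$\limsup\ \varepsilon\sum_P|\chi(x,m_x/\varepsilon)-\chi(x,\alpha_x)|\le C_\chi\sqrt\delta.$$

We apply (a) to $\chi(x,\alpha_x)$ and let $\delta\to0$. This gives

$$\varepsilon\sum_P\chi(x,m_x/\varepsilon)\to\int\!\!\int_0^\infty\chi(x,t)\,e^{-t}\,dt\,\mu^\star(dx).\tag{9}$$

In particular, the number $M_N$ of clusters charged by $\mu_N$ satisfies $\liminf\varepsilon M_N\ge1$. On the other hand, $M_N\le|A_N|$, and Lemmas 1 and 2 give $\limsup\varepsilon\,\mathbb E|A_N|\le1$. Hence both $\varepsilon M_N$ and $\varepsilon|A_N|$ converge to $1$ in $L^1$, which proves the third claim.

At most $2(|A_N|-M_N)$ atoms lie outside $H$ or share their cluster with another atom. This is a vanishing fraction of all the atoms, so (9) and (b) give the last claim. $\blacksquare$

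**Remark 2.** The expected loss of the raw data is $\sigma^2(N^2-1)$, so positivity alone turns a divergent loss into a convergent one. The term $\sqrt\pi\sigma$ in the limit is the self-energy of the atoms, which is invisible in the weak limit.

Our proof needs the potential $G*\nu$ to be continuous, so it does not cover Dirac targets. A leading order comparison of the two terms in (3) suggests the following threshold, which we leave open.

**Conjecture 1.** *If $d=2$ and $\nu=\delta_0$, then $\mu_N$ converges to the sum of $(1-2\sigma/\sqrt\pi)_+\,\delta_0$ and a measure equivalent to $\mathcal M$.*

## Appendix A: Proof of Lemma 2

We view $\hat\kappa$ as a function of the radius. For $k\ne0$ and every $j$,

$$\hat R(k)+\hat K_t(k)=\frac1{|k|^2}\int_{e^{-t}|k|}^\infty u\,\hat\kappa(u)\,du\le\frac{C_j}{|k|^2}\big(1+e^{-t}|k|\big)^{-j}.\tag{10}$$

The left side also differs from $\frac1{2\pi|k|^2}$ by at most $Ce^{-2t}$. Taking $t=n$, we see that the Fourier coefficients of $G_N$ and $G^{(n)}$ are at bounded distance in $\ell^1$. The first claim follows from (1).

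The scales beyond $t_3$ have Fourier coefficients

$$a_k=\int_{t_3}^\infty e^{-2s}\hat\kappa(e^{-s}k)\,ds=e^{-2t_3}\,\Phi(e^{-t_3}|k|),\qquad\Phi(z)=\int_0^1u\,\hat\kappa(zu)\,du.$$

Let $\psi(x)=N^{-1}\sum_{k\in\Lambda_N}\sqrt{a_k}\,e^{2\pi ik\cdot x}$. Let $Y^0$ be the convolution of $\psi$ with standard normal variables on the grid, independent of each other and of $(S,X)$. On the grid, the covariance of $S+X_{t_3}+Y^0$ has coefficients

$$s_k=a_k+\sum_{k'\equiv k\ (\mathrm{mod}\ N)}(\hat R+\hat K_{t_3})(k').$$

Since $Ne^{-t_3}=n$, (10) gives

$$|\pi s_0-c_0|+\sum_{k\ne0}|\pi s_k-b_k|=O(n^{-6}).$$

This proves (4) with $Y^0$ in place of $Y$. We define $h_N$, and hence $\xi$, by multiplying the $k$-th Fourier coefficient of $S+X_{t_3}+Y^0$ by $\sqrt{b_k/s_k}$. Up to a constant, $h_N-\sqrt\pi(S+X_{t_3}+Y^0)$ is then a field of variance $\sum_{k\neq0}(\sqrt{b_k}-\sqrt{\pi s_k})^2=O(n^{-6})$.

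It remains to truncate $\psi$. The function $\Phi$ is smooth and positive, and equals $z^{-2}\int_0^zu\hat\kappa(u)\,du$, so $\sqrt\Phi$ is Lipschitz. Thus $\sqrt{a_k}$ is Lipschitz on $\mathbb Z^2/N\mathbb Z^2$ with constant $Cn^2N^{-2}$. The Parseval identity, applied to its discrete gradient, gives

$$\sum_x|x|^2\psi(x)^2\le Cn^4N^{-2}.$$

We define $Y$ like $Y^0$, with $\psi$ restricted to $|x|\le\frac14e^{-t_2}$. Then $C_Y$ has the required support, and $\operatorname{Var}(Y-Y^0)\le Cn^4e^{-2\sqrt n}$. Since $\operatorname{Var}Y^0\le Cn^2$, (4) still holds. The last claim follows from a union bound over the grid. $\blacksquare$

## Appendix B: Proof of Proposition 2

Let $Z=X_{t_3}+Y$, and set

$$U=2n-Z,\qquad W_s=B_s-U=Z-X_s-2(n-s),\qquad W=W_{t_1}.$$

For $s\le t_2$, the field $Y$ and the increments of $X$ after time $s$ are independent of $\mathcal F_s$. Their restrictions to sets more than $\frac12e^{-s}$ apart are independent. By Lemma 2, $\operatorname{Var}W_s=n-s+O(1)$. By Lemma 2 and Theorem B, $\min U-\frac34\log n$ is tight. In particular, $U\ge0$ everywhere with high probability.

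A grid point is a *peak* if it maximises $W$ among the grid points within distance $e^{-t_2}$ of it. Let $P$ be the set of peaks. Ties have probability zero, so peaks are more than $e^{-t_2}$ apart. We call $x$ *regular* if

$$n^{2/5}\le W(x)\le n^{3/5}\qquad\text{and}\qquad W_s(x)\ge n^{1/6}\ \text{ for all }s\in[t_1,t_2].$$

Let $F_x$ be the event that $x$ is a regular peak. The pair $(W(x),F_x)$ is independent of $\mathcal F_{t_1}$.

Let $\Omega$ be the event that $B_s(x)>0$ for all $x$ and all $s\ge r_0$. By Theorem A, $\mathbb P(\Omega)\to1$ as $r_0\to\infty$. We fix a large $r_0$, on which constants may depend, and let it grow at the end.

We need two facts on Brownian motion. First, its transition density when killed at zero is

$$Q_t(a,z)=\sqrt{\frac2{\pi t}}\,e^{-\frac{a^2+z^2}{2t}}\sinh\frac{az}t\le\frac{az}{t^{3/2}}.\tag{11}$$

Second, let $\beta$ be a bridge of length $t$ from $a>0$ to $z>0$, conditioned to stay positive. For $0\le u\le t/2$,

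$$\mathbb P\Big(\min_{[u,t/2]}\beta\le\ell\Big)\le\frac{2\ell}{\max(a,\sqrt u)}.\tag{12}$$

Indeed, $\beta$ is a three-dimensional Bessel bridge. It is stochastically increasing in $z$, so we may take $z=0$. Then $\beta_s=(1-\frac st)\,|\mathbf B(\frac{st}{t-s})|$, where $\mathbf B$ is a Brownian motion in $\mathbb R^3$ with $|\mathbf B(0)|=a$. It enters the ball of radius $2\ell$ after time $u$ with probability at most $2\ell\,\mathbb E|\mathbf B(u)|^{-1}$, which gives (12). Time reversal gives the analogous bound on the second half of the bridge.

**Step 1: Counting high points.** We claim that, for $0\le\vartheta\le2\log n$,

$$\mathbb E\big[\#\{x:0\le U(x)\le\vartheta\};\,\Omega\big]\le e^{2\vartheta}\,n^{-\frac32+o(1)},\tag{13}$$

$$\mathbb E\big[\#\{x\text{ not regular}:0\le U(x)\le\vartheta\};\,\Omega\big]\le e^{2\vartheta}\,n^{-\frac32-\frac1{12}+o(1)}.\tag{14}$$

Fix $x$, and let $\tilde{\mathbb P}$ have density proportional to $e^{2Z(x)}$. On $\{U(x)\le\vartheta\}$, we have $N^2\,d\mathbb P\le Ce^{2\vartheta}\,d\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$, the process $(B_s(x))_{s\le t_3}$ is a standard Brownian motion. Moreover, $U(x)-B_{t_3}(x)$ is Gaussian with mean $O(1)$ and variance $\log n+O(1)$. Up to an error smaller than any power of $n$, we may therefore assume that $B_{t_3}\le\log^2n$ and $B_{t_1}\le n^{3/5}$.

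By (11), $B$ stays positive on $[r_0,t_3]$ and ends below $\log^2n$ with $\tilde{\mathbb P}$-probability at most $Cn^{-3/2}\log^4n$. This gives (13).

If in addition $x$ is not regular, then $B_{t_1}\le2n^{2/5}$ or $\min_{[t_1,t_2]}B\le2n^{1/6}$. We apply (12) on $[r_0,t_3]$, from both ends. The conditional probabilities of these two events are $O(n^{-1/10})$ and $O(n^{-1/12})$, which gives (14).

**Step 2: The map $p$.** Let $H=\{U\le2\log n-1\}$. By (10),

$$\mathbb E\|\nabla X_{t_1}\|_\infty\le C\sum_k|k|\,\hat K_{t_1}(k)^{1/2}\le C\sqrt N.$$

Hence, with high probability, $B_{t_1}$ varies by less than $n^{-2}$ over distances $n^3e^{-t_2}=N^{-1+o(1)}$. By (13), with high probability fewer than $n^3$ points have $U\le2\log n$.

Starting from $x\in H$, we move repeatedly to the maximiser of $W$ within distance $e^{-t_2}$, until we reach a peak $p(x)$. The points visited are distinct. Since $U=B_{t_1}-W$, those visited within $n^3$ steps have $U\le U(x)+n^{-2}$. So the walk ends within $n^3$ steps, and

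$$|p(x)-x|\le n^3e^{-t_2},\qquad U(p(x))\le U(x)+n^{-2}.\tag{15}$$

**Step 3: The first moment.** Let $s\le\sqrt n$ and $a=B_s(x)>0$. Let $\phi\ge0$ be supported in $[0,2\log n]$. Since $B$ has drift $2$ and $B_{t_1}=W+U$, we have

$$\begin{aligned}&N^2\,\mathbb E\big[\phi(U(x));\,F_x,\ B(x)>0\text{ on }[s,t_1]\ \big|\ \mathcal F_s\big]\\&\qquad=e^{2s-2a}\int\phi(u)\,e^{2u}\,N^{3/2}\,\mathbb E\big[e^{2W}Q_{t_1-s}(a,W+u);F_x\big]\,du.\end{aligned}\tag{16}$$

Define

$$q(w)=\sqrt{2/\pi}\;t_1^{-3/2}\,w\,e^{-w^2/2t_1},\qquad c_N=N^{3/2}\,\mathbb E\big[e^{2W}q(W);F_x\big].$$

By stationarity, $c_N$ does not depend on $x$. On $F_x$ we have, uniformly,

$$\frac{W+u}{W}\to1,\qquad\frac{(W+u)^2}{t_1-s}-\frac{W^2}{t_1}\to0,\qquad\frac{W+u}{t_1-s}\to0.$$

By (11), the quantity (16) therefore equals

$$\Gamma\,c_N\,e^{2s-2a}\int\phi(u)\,e^{2u}\,du,\tag{17}$$

where $\Gamma\le Ce^{a/2}$ for all $a$, and $\Gamma=(1+o(1))\,a$ uniformly for bounded $a$. Thus the fine structure of the field enters only through the number $c_N$.

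**Step 4: The centring.** We claim that $n^{-3/2-o(1)}\le c_N\le C/n$. The upper bound follows from $q\le C/n$ and $\mathbb Ee^{2W}\le CN^{-3/2}$.

For the lower bound, take $\vartheta=(\frac34+\gamma)\log n$ with any $0<\gamma<\frac1{24}$. By Theorem B and (15), with high probability some peak has $0\le U\le\vartheta$. By (14), with high probability it is regular. Applying (17) with $s=r_0$, we get $\mathbb P(\Omega)-o(1)\le Cc_Ne^{2\vartheta}$, which proves the claim.

We define $\theta$ by $c_Ne^{2\theta}=2/\varepsilon$, and set $\eta^0=2(\theta-U)$. Then

$$\log n-C\le\theta\le\big(\tfrac54+o(1)\big)\log n.\tag{18}$$

Let $\varphi\ge0$ be a test function. For large $N$, the function $u\mapsto\varphi(x,2\theta-2u)$ vanishes for $u>2\log n$. Moreover,

$$\varepsilon c_N\int_0^\infty\varphi(x,2\theta-2u)\,e^{2u}\,du=\int_{-\infty}^{2\theta}\varphi(x,t)\,e^{-t}\,dt.\tag{19}$$

By (14) and (18), the points that are not regular contribute $o(1)$ in probability to $\varepsilon\sum_P\varphi(x,\eta^0_x)$.

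**Step 5: The second moment.** For $r\ge2r_0$, we set

$$T_x=\varepsilon\varphi(x,\eta_x^0)\,\mathbf 1\{F_x,\ U(x)\ge0,\ B(x)>0\text{ on }[r_0,t_1]\},$$

$$T_x^r=T_x\,\mathbf 1\{B_s(x)\ge s^{1/6}\text{ for all }s\in[r,t_1]\}.$$

Let $\Sigma$ and $\Sigma^r$ be their sums over the grid. By (17) and (19), $\mathbb E\Sigma\le C$ and $\sum_x\mathbb ET_x^2\le C\varepsilon$.

Given $T_x>0$, its value, and the endpoints of $B(x)$ on $[r_0,t_1]$, this path is a Bessel bridge ending above $n^{2/5}$. We apply (12) to the intervals $[2^jr,2^{j+1}r]$ within its first half, and to its reversed second half. This gives

$$\mathbb E(\Sigma-\Sigma^r)\le Cr^{-1/3}+o(1).\tag{20}$$

Now let $x\ne x'$ with $s=\log\frac1{|x-x'|}\ge r$. If $s\ge t_2$, then $T_xT_{x'}=0$. If $s<t_2$, then $T_x^r>0$ implies $B_s(x)\ge s^{1/6}$. For $s\ge t_1$, this follows from $B_s=W_s+U$ and regularity.

We claim that $T^r_x$ and $T^r_{x'}$ have upper bounds $\bar T_x$ and $\bar T_{x'}$ which are independent given $\mathcal F_s$ and satisfy

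$$N^2\,\mathbb E[\bar T_x\mid\mathcal F_s]\le Ce^{2s-\frac32B_s(x)}\,\mathbf 1\{B_s(x)\ge s^{1/6}\},$$

and likewise at $x'$. If $s\le\sqrt n$, we take $\bar T_x=T_x^r$ and use (17). If $s>\sqrt n$, we take $\bar T_x=C\varepsilon e^{\eta_x^0}\,\mathbf 1\{B_s(x)\ge s^{1/6}\}$. In this case $N^2\,\mathbb E[e^{-2U}\mid\mathcal F_s]\le Ce^{2s-2B_s}$, while $\varepsilon e^{2\theta}\le n^2\le e^{B_s/2}$ for large $N$. This proves the claim.

Since $\mathbb Ee^{-2B_s}=e^{-2s}$, the Cauchy-Schwarz inequality yields

$$N^4\,\mathbb E[T_x^rT_{x'}^r]\le C\,\mathbb E\big[e^{4s-3B_s};B_s\ge s^{1/6}\big]\le Ce^{2s-s^{1/6}}.$$

There are at most $CN^4e^{-2j}$ pairs with $j\le s<j+1$. Therefore,

$$\sum_{0<|x-x'|\le e^{-r}}\log\frac1{|x-x'|}\ \mathbb E[T_x^rT_{x'}^r]\le C\sum_{j\ge r-1}j\,e^{-j^{1/6}}=:\omega(r),\tag{21}$$

and $\omega(r)\to0$ as $r\to\infty$.

**Step 6: Conclusion.** Terms at distance greater than $e^{-r}$ are independent given $\mathcal F_r$. Hence $\mathbb E\operatorname{Var}(\Sigma^r\mid\mathcal F_r)\le\omega(r)+o(1)$. Together with (20), this gives

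$$\limsup_N\ \mathbb E\big|\Sigma-\mathbb E[\Sigma\mid\mathcal F_r]\big|\le Cr^{-1/3}+\sqrt{\omega(r)}.$$

On $\Omega$, (17) with $s=r$ and (19) show that $\mathbb E[\Sigma\mid\mathcal F_r]$ is asymptotic to a Riemann sum for $\iint\varphi\,e^{-t}\,dt\,dD_r$. We let $N\to\infty$, then $r\to\infty$, and then $r_0\to\infty$. By Theorem A and Step 4, we obtain (a) with $(\eta^0,D)$ in place of $(\eta,\mathcal M)$.

By Lemma 2, we can choose the constant in $\eta$ so that, with high probability,

$$\eta=\eta^0+2S-\log\langle e^{2S},D\rangle+O(n^{-2}).$$

As in Remark 1, along subsequences the convergence just proved holds for all test functions at once. We may therefore shift the heights by a random continuous function, which multiplies the limit measure by its exponential. A uniformly vanishing error does not affect the limit. This proves (a).

Property (b) follows from (15), (18), and the smoothness of $S$.

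For (c), choose $L'$ such that, for large $N$, we have $\eta+L\le\eta^0+L'$ everywhere with probability at least $1-\delta/4$. Choose $r_0$ such that $\mathbb P(\Omega)\ge1-\delta/4$. Take $\varphi(x,t)=(t+L')_+^2$ and $P'=\{x:T_x^r>0\}$. We have

$$(G-G^{(r)})(x)\le\pi\log\frac1{|x|}\ \mathbf 1\{|x|\le e^{-r}\}.$$

For $r$ large enough, (5) now follows from Step 4, (20), (21), and the Markov inequality. $\blacksquare$
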